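# Maximum Commonality Beyond Trees: A 13/12 Threshold for Pair Splitting in Minor-Closed Classes

Claude

*Autonomous unpublished manuscript*

In the maximum commonality problem, every module of a software system receives two developers, no developer receives more than $T$ modules, and related modules should share developers. Dawande, Kumar, Mookerjee, and Sriskandarajah showed that letting developers change partners, or *pair splitting*, gains nothing when the modules form a tree. We determine how far this conclusion extends, for large $T$, among classes of graphs closed under taking minors. As in their analysis, the number of developers is unrestricted.

For such a class, consider the largest ratio of the optimum with pair splitting to the optimum without it. If the class contains one of three explicit families of graphs, this ratio is at least $\frac{13}{12}-O(1/T)$. Otherwise it tends to one: it is $1+\Theta(\log T/T)$ if the class contains all outerplanar graphs, and $1+O(1/T)$ if it does not. The constant $\frac{13}{12}$ is best possible, because we exhibit a minor-closed class whose ratio converges to it.

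*Key words:* pair programming; graph partitioning; graph minors; worst-case analysis

## 1. Introduction—When Does Pair Splitting Pay?

A manager who adopts pair programming must decide whether the pairs stay fixed. Changing partners has a cost, because each new pair must learn to work together. It can also increase the number of developers that related modules share, and so reduce the effort of integrating them. Dawande et al. (2008) call this number *commonality* and study its maximization on the graph of related modules.

They give two structural results for general load bounds $T$. On trees, pair splitting does not increase the maximum commonality, and the problem reduces to the tree partitioning of Kundu and Misra (1977). On general graphs, it increases commonality by a factor of at most $\frac32$. Their examples for this factor have $T=2$. They also note that a four-cycle with $T=3$ benefits from splitting, and propose studying graphs beyond trees.

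These examples leave open which departures from a tree matter when developers handle many modules. A cycle on $T+1$ nodes benefits from splitting, but only slightly. We identify the structures that produce a lasting gain.

### 1.1. The Gain of a Class of Systems

A *minor* of a graph is obtained by deleting nodes, deleting edges, and contracting edges. For a software system, these operations drop a module, drop a dependency, and merge two related modules. A class of graphs is *minor-closed* if it is preserved by them. Examples are forests, cacti, outerplanar graphs, series-parallel graphs, and planar graphs.

The *gain* $\rho_{\mathcal G}(T)$ of a class $\mathcal G$ is the supremum, over its members with at least one edge, of the ratio of the maximum commonalities with and without pair splitting.

Call a node a *connector* of $x$ and $y$ if its neighbors are exactly $x$ and $y$. Three families, indexed by $t\ge1$, turn out to govern the gain. We call their nodes $x,y,z$ *hubs*.

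- $F^1_t$ consists of $x,y,z$, with $t$ connectors of $x$ and $y$ and $t$ connectors of $y$ and $z$.
- $F^2_t$ consists of $t$ internally disjoint paths of three edges between $x$ and $y$.
- $F^3_t$ is obtained from $x$, $y$, and $t$ connectors by attaching a new leaf to each connector.

A class *contains family $i$* if it contains $F^i_t$ for every $t$.

### 1.2. Summary of Results

Let $\mathcal G$ be a minor-closed class containing a graph with an edge. All asymptotic statements are for $T\to\infty$, with constants that may depend on $\mathcal G$.

(1) Suppose that $\mathcal G$ contains one of the three families.

(a) We show that $\rho_{\mathcal G}(T)\ge\frac{13}{12}-O(1/T)$.

(b) We exhibit such a class whose gain converges to $\frac{13}{12}$.

(2) Suppose that $\mathcal G$ contains none of the three families.

(a) If it contains all outerplanar graphs, then $\rho_{\mathcal G}(T)=1+\Theta(\log T/T)$.

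(b) Otherwise, $\rho_{\mathcal G}(T)=1+O(1/T)$. This order is attained whenever $\mathcal G$ contains all cycles.

The closest earlier results we know are those of Dawande et al. (2008). Knauer and Ueckerdt (2016) compare covers of a graph under local and global limits, but their covers must contain every edge. Our upper bound passes through graphs with no $K_{2,s}$ minor. Ding (2017) describes the structure of these graphs, although we do not use his theorem. Other borrowed ideas are credited where they occur.

Section 2 fixes notation. Section 3 proves (1). Section 4 gives the lower bounds in (2), and §5 gives the upper bounds. Section 6 concludes.

## 2. Problem Description

Graphs are finite and simple. We use the model of Dawande et al. (2008).

**Instance.** A graph $G(V,E)$ with $n$ nodes, and an integer $T\ge2$.

**Solution.** Two distinct developers for each node, with no developer used at more than $T$ nodes. Any number of developers may be used.

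**Objective Function.** Maximize the commonality, which is the sum over all edges of the number of developers shared by the two ends.

In $\mathrm{MCAP}^s$ every solution is allowed. In $\mathrm{MCAP}^n$ each developer has only one partner. Denote the optimum values by $S(G)$ and $N(G)$, respectively, and put $\Delta(G)=S(G)-N(G)$. The *loss* of a solution is $2|E|$ minus its commonality. We use three elementary facts.

- A solution of $\mathrm{MCAP}^n$ is a *$T$-partition*, that is, a partition of $V$ into parts of at most $T$ nodes. Its commonality is twice the number of edges *retained* inside parts. Its loss is twice the number of edges *cut*.
- $\Delta$ is additive over components, and is zero on a component with at most $T$ nodes.
- Deleting an edge lowers each of $S$ and $N$ by an amount between zero and two. It therefore changes $\Delta$ by at most two.

We often exhibit a minor through its *branch sets*: disjoint connected node sets, one for each node of the minor, joined by edges wherever the minor requires.

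## 3. Classes with a Lasting Gain

We first construct an example for each family. We then show that their common ratio is best possible.

### 3.1. Examples and Insights

**Family 1.** Let $r=\lfloor (T-3)/3\rfloor\ge1$ and $G=F^1_{2r}$. Assign developers $a,b,c$ as follows.

| Nodes | Developers |
|---|---|
| $x$, $y$, and their $2r$ connectors | $a,b$ |
| $z$, and $r$ connectors of $y$ and $z$ | $a,c$ |
| The other $r$ connectors of $y$ and $z$ | $b,c$ |

The loads are $3r+3$, $3r+2$, and $2r+1$. The edges at the three groups of connectors contribute $8r$, $3r$, and $2r$. Thus $S(G)\ge13r$.

A $T$-partition that separates $y$ from another hub retains at most $2r+4r$ edges. One that keeps all hubs together retains at most $2(T-3)\le6r+4$. Hence $N(G)\le12r+8$. If $3$ divides $T$, then $N(G)\le12r$.

**Families 2 and 3.** Deleting the hubs from $F^2_t$ or $F^3_t$ leaves $t$ components of two nodes, which we call *doublets*. Each doublet accounts for three edges. Contracting its internal edge turns it into a connector, and deleting another edge turns it into a leaf.

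Let $r=\lfloor (T-2)/8\rfloor\ge1$. Each of $F^2_{10r}$ and $F^3_{10r}$ has a minor $G$ with $2r$ doublets, $2r$ connectors, and $3r$ leaves at each hub. Use the following assignment.

| Nodes | Developers |
|---|---|
| $x$, its leaves, and $r$ connectors | $a,b$ |
| $y$, its leaves, and the other $r$ connectors | $a,c$ |
| All nodes of the doublets | $b,c$ |

The loads are $8r+2$, $8r+1$, and $8r+1$. Leaves, connectors, and doublets contribute $12r$, $6r$, and $8r$, so $S(G)\ge26r$.

A $T$-partition that separates the hubs retains at most $6r+2r+4r$ edges. Suppose instead that the hubs share a part. A connector or doublet with $j$ nodes in that part retains at most $1+j$ edges. A leaf at a hub retains its edge only if it is in that part. The total is at most $4r+T-2\le12r+7$. Hence $N(G)\le24r+14$.

We have proved the following result.

**Theorem 1.** *If a minor-closed class $\mathcal G$ contains one of the three families, then $\rho_{\mathcal G}(T)\ge\frac{13}{12}-O(1/T)$.*

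**Remark 1.** The graph $F^1_t$ is bipartite and series-parallel, and deleting $y$ leaves a forest. Thus, adding one shared module to a forest can make pair splitting worth more than 8% at arbitrarily large loads.

### 3.2. Tightness of the Ratio 13/12

Let $\mathcal K$ consist of all subgraphs of the graphs obtained by adding the edges $xy$ and $yz$ to $F^1_t$, $t\ge1$. Contracting a connector into a hub can create only an edge $xy$ or $yz$. Contracting one of these edges turns its connectors into leaves. Hence $\mathcal K$ is minor-closed.

**Theorem 2.** *For $T\ge3$, every $G\in\mathcal K$ satisfies $S(G)\le\frac{13}{12}N(G)+18$. Moreover, $|\rho_{\mathcal K}(T)-\frac{13}{12}|=O(1/T)$.*

**Proof.** Add any missing hubs as isolated nodes, and delete $xy$ and $yz$. Call the nodes other than the hubs *outer*. Let $V_1$ be the set of connectors of $x,y$, let $V_2$ be that of $y,z$, and put $m_i=|V_i|$. A developer assigned to an outer node *earns* the number of her hubs adjacent to it. Commonality is the total earned.

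Relax the problem so that each hub has two developers, each outer node has at most two, and each developer has at most $T$ *outer* nodes. Omit assignments to outer nodes that earn nothing. Let $S'$ be the optimum. Let $M$ be the optimum with one developer per hub and at most one per outer node. Then, for the original graph,

$$S(G)\le S'+4,\qquad M\le N(G)/2+6. \tag{1}$$

The second inequality holds because releasing at most three outer nodes restores the load bounds.

Once the hubs are assigned, the problem defining $M$ is a transportation problem. Thus fractional solutions also earn at most $M$. We will prove

$$S'\le(13M+1)/6. \tag{2}$$

If $m_1\ge T$, grouping $x$ with $y$ gives $M\ge2T+\min\{T,\deg z\}$. Counting the earnings at each hub shows that $S'$ is at most twice this quantity. The case $m_2\ge T$ is symmetric. We therefore assume $m_1,m_2<T$. Grouping $y$ with $x$, or with $z$, gives

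$$M\ge2m_1+\min\{T,\deg z\},\qquad M\ge2m_2+\min\{T,\deg x\}. \tag{3}$$

In particular, $m_1+m_2\le2M/3$.

Choose an optimum solution for $S'$ with as many assignments earning two as possible. It has the following property.

(E) *If a developer could earn two at a node $v$, and nobody earns two at $v$, then she earns two at $T$ other nodes.*

Otherwise, assign her to $v$. If necessary, displace a developer earning one there, and release a node at which she earns one. This contradicts the choice of solution.

A developer whose hubs are exactly $x$ and $z$ can be replaced by two developers, because these hubs have no common neighbor. The developers of the hubs now form two *layers*, each of which partitions the hubs. To obtain them, start each layer with a developer of $y$ and complete it with developers having a single hub. A layer has type $xyz$, $xy|z$, $x|yz$, or $x|y|z$. Up to symmetry, there are four cases.

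*Case A: The layers have the same type.* Their average is a fractional solution for $M$. Thus $S'\le2M$.

*Case B: Exactly one layer has type $xyz$.* Let $a$ be its developer. Let $q$ be the number of outer nodes with two developers from the other layer. Both earn one at such a node, so the other layer earns at most $M+q$. If $q=0$, then $S'\le2M$.

If $q>0$, then by (E), developer $a$ earns two at $T$ connectors, all different from these $q$ nodes. Hence $2T\le M$ and $T+q\le m_1+m_2$. Therefore

$$S'\le M+T+(T+q)\le M+\tfrac12M+\tfrac23M=\tfrac{13}{6}M.$$

*Case C: The types are $xy|z$ and $x|yz$.* By (E), the developer of $x,y$ has all of $V_1$, and the developer of $y,z$ has all of $V_2$. No node then has two developers from one layer, so $S'\le2M$.

*Case D: The types are $xy|z$ and $x|y|z$.* Let $b$ be the developer of $x,y$, and let $d$ be the developer of $y$ alone. By (E), $b$ has all of $V_1$. Let $g$ be the absolute difference between the numbers of nodes of $V_2$ held by $b$ and $d$.

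If $g>\deg x+1$, the one holding more of $V_2$ passes to the other a node of $V_2$ that the other lacks. Suppose the recipient was already fully loaded. At most $\deg x$ of her nodes are adjacent to $x$, so she holds more leaves at $y$ than the donor. She passes back a leaf that the donor lacks. The exchange preserves earnings and lowers $g$ by two. We may thus assume $g\le\deg x+1$. Since also $g\le m_2<T$, (3) gives $M\ge3g-1$.

Replace each developer of $z$ by the fractional average of the two, and spread each developer's share of $V_2$ evenly over $V_2$. Each layer uses every node outside $V_2$ at most once. Their total uses of $V_2$ differ by $g$ and sum to at most $2m_2$. Removing at most $g/2$ units, each earning one, makes both layers feasible for $M$. Thus $S'\le2M+g/2\le(13M+1)/6$.

This proves (2), and (1) gives the first assertion. If $\Delta(G)>0$, then some component has more than $T$ nodes. Some hub then has at least $(T-2)/3$ neighbors, so $N(G)=\Omega(T)$. Together with Theorem 1, this gives the second assertion. □

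## 4. Pair Splitting on Outerplanar Graphs

Divide a cycle on $T+1$ nodes into three nonempty arcs, and give them the pairs $\{a,b\}$, $\{b,c\}$, and $\{c,a\}$. The loss is three, whereas every $T$-partition has loss at least four. A class containing all cycles therefore has gain at least $1+1/(2T-2)$. Nesting cycles amplifies this effect.

**Theorem 3.** *The gain of the outerplanar graphs is at least $1+(1-o(1))\log_2T/(6T)$.*

**Proof.** Let $T$ be large, $m=\lfloor T/2\rfloor$, and $h=\lfloor\log_2m\rfloor$. Place nodes $0,1,\dots,3\cdot2^h-1$ around a circle. For $0\le i\le h$, let $Z_i$ be the cycle through the consecutive multiples of $2^{h-i}$. These cycles are edge-disjoint and do not cross. Subdivide $m-2^h$ distinct edges of $Z_h$ in each third of the circle. The result is an outerplanar graph $G$ on $3m$ nodes.

Give the three pairs above to the arcs of $m$ nodes starting at $0$, $2^h$, and $2^{h+1}$. Each load is $2m\le T$. Each cycle loses three, for a total loss of $3(h+1)$.

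Now take a $T$-partition, and put $j=\lceil\log_2h\rceil+2$. If none of $Z_j,\dots,Z_{h-1}$ lies in a single part, at least $2(h-j)$ edges are cut.

Otherwise, one of these cycles, $Z_i$, lies in a part $P$. At least $3m-T\ge2^{h-1}$ nodes are outside $P$. The nodes of $Z_i$ divide the outer cycle into segments, each with fewer than $2^{h-i+1}$ interior nodes. At least $2^{i-2}$ segments therefore contain a node outside $P$. Each has at least two cut edges, so at least $2^{i-1}\ge2h$ edges are cut.

It follows that $\Delta(G)\ge4(h-j)-3(h+1)=h-O(\log h)$. An outerplanar graph has fewer than $2n$ edges, so $N(G)\le12m\le6T$. □

## 5. Classes with a Vanishing Gain

Throughout §§5.1–5.4, $\mathcal G$ is a minor-closed class containing none of the three families. Fix $t\ge3$ such that $F^1_t,F^2_t,F^3_t\notin\mathcal G$, and put

$$s=t^2(4t^2+4t+2).$$

We will delete a few edges so that each large component is organized around one or two nodes. We then show that pair splitting gains little on these components.

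### 5.1. Structure of the Graphs

If two nodes have at least $t$ connectors, we call the set of all these connectors a *bundle*, and the two nodes its hubs.

**Lemma 1.** *A connected graph $G\in\mathcal G$ has at most one bundle. The graph $G_0$ obtained by deleting this bundle, if it exists, has no $K_{2,s}$ minor.*

**Proof.** Distinct bundles are disjoint. They contain no hubs, because $t\ge3$. Two bundles with a common hub give $F^1_t$. If two bundles have no common hub, a shortest path between their sets of hubs avoids both bundles. Contracting it again gives $F^1_t$.

Suppose that $G_0$ has a $K_{2,s}$ minor. We may take its $s$ middle branch sets to be single nodes, by absorbing a path from each into a hub branch set. Thus there are disjoint connected sets $X,Y$ and a set $W$ of $s$ further nodes, each adjacent to both.

Attach the members of $W$ as leaves to a spanning tree of $X$. Choose a weighted centroid $x\in X$, so that no component of this tree minus $x$ contains more than half of $W$. Suppose a component contains $t$ members of $W$. Then $X$ splits into two connected sets, each with $t$ attached members of $W$. Together with $Y$, these give $F^1_t$. Hence every component contains fewer than $t$ members, and we can select at least $s/t$ members in distinct components.

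Repeat the argument in $Y$ with the selected members. We obtain a node $y\in Y$ and at least $s/t^2$ internally disjoint $x$–$y$ paths, each with at least two edges. Fewer than $t$ have three or more edges, because $F^2_t$ is excluded. The set $U$ of common neighbors of $x$ and $y$ therefore has more than $4t^2+3t+2$ members.

Take a maximal matching among the edges of $G_0-x-y$ that meet $U$. It has fewer than $t$ edges, because $F^3_t$ is excluded. Each matched node has fewer than $2t$ neighbors in $U$, because $K_{3,2t}$ contains $F^1_t$. Thus fewer than $2t+4t^2$ members of $U$ are matched or adjacent to a matched node. By maximality, the others are connectors of $x,y$ in $G_0$, and there are at least $t+2$ of them.

Deleting the bundle changed the neighborhoods of at most two remaining nodes. Hence at least $t$ of these connectors belong to a bundle of $G$. This is impossible, because they were not deleted. □

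### 5.2. Small Edge Cuts

Part (i) of the next lemma is the source of the logarithm in our upper bound. Part (ii) is a finite relative of a theorem of Kurkofka (2020) on infinitely edge-connected graphs, and uses the same halved Farey graphs.

**Lemma 2.** *Let $H$ have no $K_{2,s}$ minor, and suppose distinct nodes $x,y$ are joined by $k\ge1$ edge-disjoint paths.*

(i) *If no $x$–$y$ path has more than $\ell$ edges, then $k\le2s^2(1+\log_{3/2}\ell)$.*

(ii) *If an outerplanar graph $J$ is not a minor of $H$, then $k$ is bounded in terms of $s$ and $J$.*

**Proof.** Choose the $k$ paths with minimum total length, and orient them from $x$ to $y$. Their union $D$ is a unit-capacity flow of value $k$. It is acyclic, since deleting a directed cycle would preserve its value.

We begin with an observation. Consider a subgraph of $D$ in which $v$ has finite directed distance $p\ge1$ from $u$. Let $d$ denote directed distance from $u$ in this subgraph. For $0\le j\le p$, take the last node with $d\le j$ on each directed $u$–$v$ path, and let $W_j$ be the set of these nodes. They all have $d=j$. Every directed $u$–$v$ path visits $W_0=\{u\},W_1,\dots,W_p=\{v\}$ in order.

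For $0<j<p$, the nodes with $d<j$ form a connected set. The portions of the paths after their chosen nodes form another connected set, on which $d>j$. Every member of $W_j$ is adjacent to both sets. Consequently,

$$|W_j|<s\qquad(0\le j\le p). \tag{4}$$

(i) Repeatedly remove the edges of a shortest directed $x$–$y$ path from $D$. This gives $k$ paths, of lengths $p_1\le\dots\le p_k\le\ell$. Put $q=2s^2$. If $i+q-1\le k$, apply the observation just before path $i$ is removed. For each $j<p_i$, at most $s^2$ of the paths $i,\dots,i+q-1$ go from $W_j$ to $W_{j+1}$ by one edge. The others use at least two.

Their total length is therefore at least $p_i(2q-s^2)=\frac32qp_i$. Thus $p_{i+q-1}\ge\frac32p_i$. It follows that $\lfloor(k-1)/q\rfloor\le\log_{3/2}\ell$, which proves (i).

(ii) Let $\Phi_0$ be an edge, with its ends as roots. To form $\Phi_{h+1}$, identify one root from each of two copies of $\Phi_h$, and join the other two roots by an edge. These two are the new roots. By induction, $\Phi_h$ is a subgraph of $\Phi_{h+1}$ with the same roots. Every outerplanar graph is a subgraph of some $\Phi_h$: extend it to a triangulated polygon, and recurse on the two other sides of the triangle at an outer edge.

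Put $k_0=1$ and $k_{h+1}=1+s(1+sk_h)$. We claim that the union of any $k_h$ edge-disjoint directed $u$–$v$ paths in $D$ has a $\Phi_h$ minor whose root branch sets contain $u$ and $v$, respectively. This is clear for $h=0$.

Given $k_{h+1}$ paths, discard the one-edge path if it is present. Apply (4) to the union of the rest, with $j=1$. Some out-neighbor $z\ne v$ of $u$ lies on at least $1+sk_h$ of them. Applying the same step to their $u$–$z$ segments gives an interior node $w$ on at least $k_h$ segments.

By induction, the $u$–$w$ portions and the $w$–$z$ portions each contain a rooted $\Phi_h$ minor. They share only $w$, because $D$ is acyclic. Merge the branch sets containing $w$, and add the edge $uz$. Finally, extend the branch set of $z$ along a $z$–$v$ segment, which meets the earlier portions only at $z$. This proves the claim and (ii). □

By Lemma 2 and Menger's theorem, we can fix $\kappa=\kappa(T)\ge1$ with the following property.

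(C) *In a member of $\mathcal G$ with no $K_{2,s}$ minor, two nodes joined by no path of more than $T+1$ edges can be separated by deleting at most $\kappa$ edges.*

Here $\kappa=O(\log T)$. If $\mathcal G$ omits an outerplanar graph, we take $\kappa=O(1)$.

### 5.3. Systems with One or Two Hubs

Call $(H,x)$ a *basic system* if $H\in\mathcal G$ has no $K_{2,s}$ minor, $x$ is a node of $H$, and every component of $H-x$ has at most $T$ nodes.

**Lemma 3.** *A basic system has a chain $\varnothing=X_0\subseteq\dots\subseteq X_p=V(H-x)$ such that at most $s^2\kappa$ edges of $H-x$ leave each $X_i$, and each $X_i\setminus X_{i-1}$ contains at most $s$ neighbors of $x$.*

**Proof.** It suffices to treat one component $J$ of $H-x$ and concatenate the chains. Call the neighbors of $x$ in $J$ *terminals*. If there are none, add $J$ in one step.

Otherwise, fix a terminal $r$. Let $d(v)$ be the least number of terminals, including the ends, on an $r$–$v$ path in $J$. Let $Z_i$ be the set of terminals with $d=i$. Then $Z_1=\{r\}$. For $i\ge2$, each member of $Z_i$ is adjacent both to $x$ and to the connected set $\{v:d(v)<i\}$. Hence $|Z_i|<s$.

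Whenever $d$ increases along an edge, it increases by one and the edge enters a terminal. A path in $J$ from $Z_1\cup\dots\cup Z_i$ to the other terminals therefore meets both $Z_i$ and $Z_{i+1}$. By (C), there are at most $s^2\kappa$ edge-disjoint paths of this kind.

Among the subsets of $J$ whose terminals are exactly $Z_1\cup\dots\cup Z_i$, choose $X_i$ with the fewest edges of $J$ leaving it and, subject to that, the fewest nodes. By Menger's theorem, at most $s^2\kappa$ edges leave it. The last of these sets is all of $J$.

The sets $X_i\cap X_{i+1}$ and $X_i\cup X_{i+1}$ are candidates for $X_i$ and $X_{i+1}$, respectively. By submodularity of cuts, the intersection is also a minimum cut. Minimality gives $X_i\subseteq X_{i+1}$. □

We next use a Lagrangian relaxation for cuts with a small side, as in Hayrapetyan et al. (2005). For $C\subseteq V(H-x)$, let $f(C)$ be the number of edges leaving $C\cup\{x\}$. For real $\lambda,j\ge0$, define

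$$L(\lambda)=\min_C\{f(C)+\lambda|C|\},\qquad \psi(j)=\max_{0\le\lambda\le1}\{L(\lambda)-\lambda j\}.$$

The function $\psi$ is convex, its slopes lie in $[-1,0]$, and $f(C)\ge\psi(|C|)$. It bounds the loss with pair splitting, and Lemma 3 lets us nearly attain it without splitting.

**Lemma 4.** *Let $(H,x)$ be a basic system, and put $\gamma=4s^2\kappa+s$.*

(i) *If the two developers of $x$ have $j_1$ and $j_2$ other nodes in $H$, the loss on $H$ is at least $\psi(j_1)+\psi(j_2)$.*

(ii) *For every real $j\in[0,T-1]$, some $T$-partition of $H$ places at most $j$ other nodes with $x$ and cuts at most $\psi(j)+\gamma$ edges.*

*In particular, $\Delta(H)\le2\gamma$.*

**Proof.** (i) Let $c(v)$ count the developers of $x$ assigned to $v$. The commonality of an edge $uv$ is at most

$$\min\{c(u),c(v)\}+\min\{2-c(u),2-c(v)\}=2-|c(u)-c(v)|.$$

The loss is thus at least $f(A)+f(B)$, where $A=\{v\ne x:c(v)=2\}$ and $B=\{v\ne x:c(v)\ge1\}$. Both $j_1$ and $j_2$ lie between $|A|$ and $|B|$, and $j_1+j_2=|A|+|B|$. Convexity of $\psi$ proves (i).

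(ii) It suffices to find $C$ with $|C|\le j$ and $f(C)\le\psi(j)+\gamma$. We can then use $C\cup\{x\}$ as one part, and the remainder of each component of $H-x$ as another.

Let $\lambda$ attain $\psi(j)$. Since $f(C)\ge\deg x-|C|$, the function $L$ equals $\deg x$ on $[1,\infty)$. Thus $\lambda$ maximizes $L(\lambda)-\lambda j$ over all $\lambda\ge0$. The right derivative is nonpositive, so some minimizer $A$ in $L(\lambda)$ has $|A|\le j$. If $\lambda=0$, take $C=A$. Otherwise, the left derivative gives a minimizer $B$ with $|B|\ge j$. If equality holds, take $C=B$.

Assume $|B|>j$. Using the chain of Lemma 3, put

$$C_i=(B\cap X_i)\cup(A\setminus X_i),\qquad C_i'=(A\cap X_i)\cup(B\setminus X_i).$$

We have $|C_i|+|C_i'|=|A|+|B|$ and

$$f(C_i)+f(C_i')\le f(A)+f(B)+2s^2\kappa,$$

because only the edges of $H-x$ leaving $X_i$ can contribute differently to the two sums. Since $f(C_i')+\lambda|C_i'|\ge L(\lambda)$, it follows that

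$$f(C_i)+\lambda|C_i|\le L(\lambda)+2s^2\kappa.$$

Now $C_0=A$ and $C_p=B$. Let $i\ge1$ be the first index with $|C_i|>j$. Then $f(C_i)\le\psi(j)+2s^2\kappa$. Obtain $C$ from $C_i$ by removing all nodes of $X_i\setminus X_{i-1}$. Since $C\subseteq C_{i-1}$, we have $|C|\le j$. At most $2s^2\kappa+s$ edges of $H$ leave $X_i\setminus X_{i-1}$, so $f(C)\le\psi(j)+\gamma$.

Finally, (i) bounds every loss below by $2\psi(T-1)$. Applying (ii) with $j=T-1$ gives $\Delta(H)\le2\gamma$. □

The examples in §3.1 show that two bundles, or two hubs joined by doublets, can produce a lasting gain. A single bundle between basic systems cannot.

**Lemma 5.** *Let $H$ consist of disjoint basic systems $(H_x,x)$ and $(H_y,y)$, together with $m$ new connectors of $x$ and $y$. Then $\Delta(H)\le4\gamma+6$.*

**Proof.** Let $\psi_x,\psi_y$ be the functions of the two systems. Over nonnegative real variables, let $P$ be the minimum of

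$$p(i,j,w)=\psi_x(i)+\psi_y(j)+2m-2w$$

subject to $w\le m$ and $i+j+w\le T-2$. Let $Q$ be the minimum of

$$q(i,j,u,v)=\psi_x(i)+\psi_y(j)+2m-u-v$$

subject to $u+v\le m$, $i+u\le T-1$, and $j+v\le T-1$.

The first problem places the hubs together, with $w$ connectors. The second places them apart, with $u$ and $v$ connectors. Rounding these numbers down and using Lemma 4(ii) gives a $T$-partition that cuts at most $\min\{P,Q\}+2\gamma+2$ edges. It remains to show that every solution has loss at least $2\min\{P,Q\}-2$.

For each developer of $x$, record her numbers of nodes in $H_x-x$ and among the connectors. Do likewise for $y$. Lemma 4(i) bounds the loss inside $H_x$ and $H_y$ in terms of these numbers.

*Case A: The hubs share both developers.* The loss is at least the sum of two feasible values of $p$, and hence at least $2P$.

*Case B: The hubs share no developer.* Average the numbers for the two developers of each hub. Since each connector has two developers, the averages are feasible for $Q$. By convexity, the loss is at least $2Q$.

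*Case C: The hubs share one developer.* The loss is at least $p(i,j,w)+q(i',j',u,v)$, where $(i,j,w)$ describes the shared developer. All constraints hold except possibly $u+v\le m$. In addition, $w+u+v\le2m$. If $u+v\le m$, we are done.

Otherwise, increase $i$ until $i+j+w=T-2$, which does not increase $p$. Put $\varepsilon=\min\{u+v-m,\ i+j\}$. Reduce $i,j$ by a total of $\varepsilon$, reduce $u,v$ by a total of $\varepsilon$, and increase $w$ by $\varepsilon$. We still have $w\le m$. The value of $p$ falls by at least $\varepsilon$, while that of $q$ rises by $\varepsilon$.

If now $u+v=m$, the loss is at least $P+Q$. If not, then $i=j=0$ and $w=T-2$. The slopes of $\psi_x$ and $\psi_y$ are at least $-1$, so

$$q(i',j',u,v)\ge\psi_x(0)+\psi_y(0)+2m-2(T-1)=p(0,0,T-2)-2.$$

The loss is then at least $2P-2$. □

### 5.4. An Upper Bound on the Gain

A *tree decomposition* is a tree of node sets, called *bags*, in which every edge lies in a bag and the bags containing any given node form a nonempty subtree. Robertson and Seymour (1986) proved that graphs excluding a fixed planar minor have tree decompositions with bags of bounded size. Let $\omega$ be such a bound for the planar graph $K_{2,s}$. We also use closure under least common ancestors, a standard device found, for example, in Fomin et al. (2012).

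**Theorem 4.** *Let $\mathcal G$ be minor-closed and contain none of the three families. There is a constant $c$ such that $\Delta(G)\le c\kappa n/T$ for every $n$-node graph $G\in\mathcal G$. Moreover, $\rho_{\mathcal G}(T)=1+O(\kappa/T)$.*

**Proof.** For the first assertion, assume that $G$ is connected and $n>T$. Take $G_0$ from Lemma 1, and a rooted tree decomposition of $G_0$ with bags of size at most $\omega$. The *home* of a node is the highest bag containing it.

*Step 1 (Marking).* As long as possible, choose a lowest bag whose subtree, in the remaining tree, is home to more than $T$ nodes. Mark it and set its subtree aside. This marks at most $n/T$ bags.

Also mark the root and, if $G$ has a bundle, one bag containing each of its hubs. Close the marked set under least common ancestors, which at most doubles its size. At most $2(n/T+3)\le8n/T$ bags are now marked. Let $U$ be their union, so that $|U|\le8\omega n/T$.

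Call a component of the unmarked bags a *region*. By construction, each region is home to at most $T$ nodes. The bags meeting a component of $G_0-U$ lie in one region. Hence every such component has at most $T$ nodes.

*Step 2 (Counting).* Call distinct $u,v\in U$ *linked* if $G_0$ has a $u$–$v$ path with no interior node in $U$. Linked nodes either share a marked bag or both occur in bags of one region. In the latter case, each occurs in a marked bag adjacent to that region.

A region is adjacent to one marked bag above it. It is adjacent to at most one below it, since two would have their least common ancestor in the region. Thus two linked nodes lie in a marked bag, or in the union of a marked bag and its nearest marked ancestor. There are at most $16\omega^2n/T$ linked sets $\{u,v\}$.

*Step 3 (Separating).* For linked $u,v$, every $u$–$v$ path in $G_0-(U\setminus\{u,v\})$ has at most $T+1$ edges. By (C), at most $\kappa$ edges separate $u$ from $v$ in that graph. Delete these edges for all linked $u,v$. No component of what remains of $G_0$ contains two members of $U$.

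Restore the bundle, if any. Components that miss $U$ have at most $T$ nodes. There are at most $|U|$ other components, and each is covered by Lemma 4 or Lemma 5. Hence

$$\Delta(G)\le\frac{32\omega^2\kappa n}{T}+\frac{8\omega(4\gamma+6)n}{T}\le\frac{c\kappa n}{T}.$$

For the second assertion, take any $G\in\mathcal G$ with an edge, and an optimum solution of $\mathrm{MCAP}^s$. Let $G'$ consist of the edges of positive commonality and their ends. Then $G'\in\mathcal G$, $S(G')=S(G)$, and $N(G')\le N(G)$. Also, $G'$ has at most $2S(G)$ nodes. Therefore

$$\Delta(G)\le\Delta(G')\le 2c\kappa S(G)/T.$$

For large $T$, this gives $S(G)/N(G)\le(1-2c\kappa/T)^{-1}$. □

### 5.5. The Classification

Theorems 1–4 and the bounds on $\kappa$ give our main result.

**Theorem 5.** *Let $\mathcal G$ be a minor-closed class containing a graph with an edge.*

(a) *If $\mathcal G$ contains one of the three families, then $\rho_{\mathcal G}(T)\ge\frac{13}{12}-O(1/T)$. For $\mathcal G=\mathcal K$, the gain converges to $\frac{13}{12}$.*

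(b) *If $\mathcal G$ contains none of the families but contains all outerplanar graphs, then $\rho_{\mathcal G}(T)=1+\Theta(\log T/T)$.*

(c) *In every other case, $\rho_{\mathcal G}(T)=1+O(1/T)$.*

Each $F^i_t$ has a $K_{2,t}$ minor, whereas outerplanar graphs have no $K_{2,3}$ minor. Cacti, the graphs in which no edge lies on two cycles, form a proper subclass of the outerplanar graphs and include all cycles. We obtain the following consequence.

**Corollary 1.** *The gain is $1+\Theta(1/T)$ for cacti. It is $1+\Theta(\log T/T)$ for outerplanar graphs and, for each fixed $s\ge3$, for graphs with no $K_{2,s}$ minor. It is at least $\frac{13}{12}-O(1/T)$ for series-parallel graphs and for planar graphs.*

## 6. Conclusions and Future Research Directions

The tree theorem of Dawande et al. (2008) extends asymptotically to exactly those minor-closed classes that contain none of three simple families. In these classes, fixed pairs give up a vanishing fraction of the commonality as loads grow. In every other minor-closed class, there are systems on which splitting adds at least one twelfth in the limit, and this fraction cannot be increased. Three questions remain.

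- Theorem 5 gives only a lower bound for series-parallel and planar graphs. We have not determined their asymptotic gains.
- The constant in Theorem 4 depends on the class and is large. Sharper constants, particularly for outerplanar graphs, would make the bound useful at moderate loads.
- Our upper bounds give fresh developers to small leftover components. A limit on team size removes this freedom and may change the classification.
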